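# Regularized RL (Provably) Approximates Only the Convex Robust RL Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An appealing way to obtain policies that withstand changes in the dynamics is to transform the reward, add a regularizer, and train in the unperturbed environment. Eysenbach and Levine showed that one such method, maximum entropy (MaxEnt) RL with a logarithmic reward, maximizes a lower bound on a robust objective. In this paper, we determine how close any method of this form can come to the robust optimum. The answer depends on the factor $\Lambda$ by which the robust Bellman operator can exceed its convex envelope. Over $T$ steps, every reward transform and every regularizer loses a factor of $\Lambda^{T-2}$ in the worst case, while an explicit reward-independent regularizer loses at most $O(T)\Lambda^T$. Around deterministic transitions, the robust sets that escape an exponential loss are exactly the intersections of weighted versions of Eysenbach and Levine's set. KL and total variation balls do not escape it, and we compute their exponents.

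## 1 Introduction

Reinforcement learning (RL) agents are often deployed under dynamics that differ from those seen in training. Robust RL prepares for this by optimizing against an adversary. Eysenbach & Levine (2022) proposed a simpler route: take the logarithm of the reward, add entropy bonuses, and solve the resulting problem without an adversary. They proved that this objective bounds a robust objective from below.

Their result leaves two questions open. First, a policy that maximizes a lower bound may be far from optimal, and another transform or regularizer might do better. Second, their robust set constrains the unusual quantity $\sum p/\tilde p$, where $p$ and $\tilde p$ are the training and perturbed dynamics. They asked how it relates to conventional sets such as KL balls, and whether MaxEnt RL is robust to those sets.

A small example shows the difficulty. A robot has two routes to a goal, and an adversary divides a failure probability $\epsilon$ between them. If one route pays $1/(1-\epsilon)$ and the other pays $1$, the adversary attacks the better route and the robust value is $1$. If both routes pay the average of these amounts, the robot randomizes and secures $1+\epsilon^2/(4-4\epsilon)$. The robust value is therefore not convex in the reward. The optimal value of a regularized objective, in contrast, is always convex in the reward that it is given.

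The main contribution of this paper is to show that this mismatch compounds over time, that no reward transform repairs it, and that it is the only source of exponential loss. Our lower bound covers all reward-independent regularizers, including nonconcave ones designed with full knowledge of the dynamics and the robust set. Our upper bound matches it up to a factor linear in the horizon, using neither the logarithm nor a dynamics entropy bonus. The two bounds also explain the set of Eysenbach and Levine: for deterministic transitions, its Bellman operator is the convex envelope of the operators for both the KL ball and the total variation ball.

## 2 Related Work

Robust MDPs with rectangular uncertainty can be solved by dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013), although their Bellman operators need not be convex or concave (Grand-Clément & Petrik, 2022). Regularization corresponds exactly to robustness against *reward* perturbations (Ortega & Lee, 2014; Husain et al., 2021; Brekelmans et al., 2022). For *dynamics* perturbations, the exact reformulations of Derman et al. (2021) and Kumar et al. (2023) use regularizers that depend on the value function, and hence on the reward.

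The closest work is by Ashlag et al. (2025). They extend the bound of Eysenbach and Levine to state entropy. They also use constant rewards to show that the robust return cannot always equal the nominal return plus a nonzero reward-independent regularizer. That result concerns equality of objectives. It does not address reward transforms or whether the resulting policy is nearly optimal. We address both, and identify the best achievable exponent.

Several of our tools come from other fields. Monotonicity of maximizers is a standard source of lower bounds in mechanism design (Rochet, 1987; Nisan & Ronen, 2001), and our regularizer is a maximal-in-distributional-range rule (Dobzinski & Dughmi, 2009). Hedging over geometric scales, and the ascending instances that force such hedging, are familiar from online algorithms (El-Yaniv et al., 2001). The reward splitting in Appendix A.3 is modeled on Peetre's $K$-functional (Bergh & Löfström, 1976).

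## 3 Preliminaries

We consider finite acyclic MDPs with initial state $s_1$ and at most $T$ transitions per episode. On arriving at a state $s$, the agent may *quit*, which ends the episode. Otherwise it *stays*, collects a reward $r(s)>0$, and chooses an action if $s$ is not terminal. Policies may be randomized and history-dependent.

For a history $h=(s_1,a_1,\dots,s_t)$, let $\rho^\pi(h)$ be the probability, under the training dynamics, that policy $\pi$ reaches $h$ and stays. Writing $r(h)=r(s_t)$, the standard RL objective is $\langle\rho^\pi,r\rangle$.

An *edge* out of $s$ is a pair $e=(a,s')$ with $p_e\triangleq p(s'\mid s,a)>0$. The robust set $\mathcal P_s$ is a compact convex set of vectors $\tilde p$ indexed by these edges. We assume that $p\in\mathcal P_s$ and that, for some $\kappa\in(0,1]$, every $\tilde p\in\mathcal P_s$ satisfies

$$\tilde p_e\ge\kappa p_e\quad\text{for all }e,\qquad \sum_{s'}\tilde p_{a,s'}\le1\quad\text{for all }a.$$

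Missing probability represents a failure that ends the episode. We call the pair $(p,\mathcal P_s)$ the *local model* at $s$. A state is *certain* if $\mathcal P_s=\{p\}$.

At each history, the adversary picks an element of $\mathcal P_s$ before seeing the action. Let $F(\pi;r)$ be the worst-case expected return, and let $V^*(r)=\max_\pi F(\pi;r)$. Backward induction computes $V^*$ by adding $r(s)$ to the robust Bellman operator, applied to the successor values $v\ge0$:

$$B_s(v)\triangleq\max_{\pi}\min_{\tilde p\in\mathcal P_s}\sum_{a,s'}\pi_a\tilde p_{a,s'}v_{a,s'}=\min_{\tilde p\in\mathcal P_s}\max_a\sum_{s'}\tilde p_{a,s'}v_{a,s'}.\tag{1}$$

A *regularized method* consists of a nondecreasing transform $\varphi:(0,\infty)\to\mathbb R$ and a regularizer $\Omega$ that maps policies to $\mathbb R\cup\{-\infty\}$. It returns

$$\pi_r\in\arg\max_\pi\;\langle\rho^\pi,\varphi\circ r\rangle+\Omega(\pi).\tag{2}$$

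The regularizer may depend on everything except $r$. We require only that the maximum is finite and attained, and that tie-breaking sees $r$ only through $\varphi\circ r$. The method of Eysenbach and Levine has $\varphi=\frac1T\log$, with $\Omega$ equal to the expected sum of the policy and dynamics entropies.

The *ratio* of a method on an MDP is $\sup_rV^*(r)/F(\pi_r;r)$. Our goal is to find the smallest ratio that can be guaranteed.

## 4 Regularized RL and Robust Control

In this section, we characterize the best ratio through a one-step quantity. For a local model with operator $B$, define

$$W\triangleq\{w\ge0:\langle w,v\rangle\le B(v)\text{ for all }v\ge0\},\qquad \check B(v)\triangleq\max_{w\in W}\langle w,v\rangle.$$

The function $\check B$ is the convex envelope of $B$. The *convexity gap* is

$$\Lambda\triangleq\max_{v\ge0,\ v\ne0}\frac{B(v)}{\check B(v)}.$$

For every action distribution $\pi$, the vector $(\kappa\pi_ap_{a,s'})_{a,s'}$ lies in $W$. It follows that $1\le\Lambda\le1/\kappa$.

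### 4.1 A Lower Bound for All Regularizers

Given a local model $L$, let $\mathcal M_T(L)$ be the class of MDPs with at most $T$ transitions in which every nonterminal state is certain or has local model $L$. Call $L$ *nontrivial* if the adversary can lower the probability of some edge. Call $\varphi$ *sublinear* if $\varphi(x)/x\to0$ as $x\to\infty$.

**Theorem 4.1.** *Let a local model $L$ with gap $\Lambda$, a horizon $T\ge3$, and a transform $\varphi$ be given. In each of the following cases, there is an MDP in $\mathcal M_T(L)$ on which every regularizer has ratio at least $C$:*

*(a) $C<\Lambda^{T-2}$.*

*(b) $L$ is nontrivial and $C=c_LT/\log T$, where $c_L>0$ depends only on $L$.*

*(c) $\varphi$ is sublinear and $C$ is arbitrary.*

The proof, in Appendix A.2, hides one good subtask among many bad ones. The rewards of the good subtask are slightly below the average rewards of the bad ones, so a regularized method gives it almost no probability. Part (a) continues to hold if we run any fixed number of regularizers, such as a grid of entropy coefficients, and keep the best policy in hindsight.

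Part (c) applies to the logarithm. No change of regularizer can turn the bound of Eysenbach and Levine into a general guarantee of near-optimality.

### 4.2 A Regularizer That Attains the Bound

We now show that the base $\Lambda$ is correct. Let $\Pi$ be the set of all vectors $\rho^\pi$. Let $\mathcal W$ be the set of weights on histories that satisfy

$$w(s_1)=1,\qquad\big(w(he)\big)_e\in w(h)\,W_h\quad\text{for every nonterminal }h.$$

Here $he$ extends $h$ by the edge $e$, and $W_h$ is the set $W$ at the last state of $h$. For a budget $\lambda\ge1$, define

$$\Pi_\lambda\triangleq\{\rho\in\Pi:\rho\le\lambda w\text{ for some }w\in\mathcal W\}.$$

The budget limits how much a policy exposes itself to the adversary. The right budget depends on the reward, so we average over budgets. With $M=\lceil T\log_2(1/\kappa)\rceil$, set

$$\Omega^*(\pi)\triangleq\begin{cases}0&\text{if }\rho^\pi\in\frac1{M+1}\big(\Pi_2+\Pi_4+\dots+\Pi_{2^M}+\Pi\big),\\-\infty&\text{otherwise.}\end{cases}\tag{3}$$

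**Theorem 4.2.** *Let an MDP be given in which every local model has gap at most $\Lambda$. For every reward function $r$, every maximizer $\pi$ of $\langle\rho^\pi,r\rangle+\Omega^*(\pi)$ satisfies*

$$F(\pi;r)\ge\frac{V^*(r)}{\big(2+T\log_2(1/\kappa)\big)\Lambda^T}.$$

The proof is in Appendix A.3. To combine the two theorems, define the *price of regularization* as

$$P_T(L)\triangleq\inf_\varphi\ \sup_{\text{MDP}\in\mathcal M_T(L)}\ \inf_\Omega\ \text{ratio}.$$

**Corollary 4.3.** *For every local model, $\lim_{T\to\infty}P_T(L)^{1/T}=\Lambda$. If $L$ is nontrivial and $B$ is convex, then $c_LT/\log T\le P_T(L)\le O(T)$.*

Our next result identifies the convex case when the transitions of $L$ are deterministic. A perturbation is then a vector $q\in(0,1]^n$, where $q_a$ is the probability that action $a$ works as intended.

**Corollary 4.4.** *Let $L$ be deterministic, and assume that its robust set $\mathcal P$ is closed under increasing coordinates up to $1$. Then $P_T(L)$ is subexponential in $T$ if and only if $\mathcal P$ is an intersection of sets of the form*

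$$\Big\{q\in(0,1]^n:\sum_a\frac{w_a}{q_a}\le1\Big\},\qquad w\ge0.$$

With equal weights, this is the per-state constraint on $\sum p/\tilde p$ in Eysenbach & Levine (2022, Sec. 4.3). Their divergence arose from one derivation for one regularizer. Corollary 4.4 shows that it generates all the deterministic local models on which *any* regularizer avoids an exponential loss.

### 4.3 Worked Examples

**Deterministic transitions.** Take $n\ge2$ actions, $\epsilon\in(0,1)$, and $\theta=\epsilon/(1-\epsilon)$. The following three sets each let the adversary reduce a single $q_a$ to $\kappa=1-\epsilon$.

| Robust set | Constraint | Convexity gap $\Lambda$ |
|---|---|---|
| Total variation | $\sum_a(1-q_a)\le\epsilon$ | $1+\dfrac{\epsilon^2}{4(1-\epsilon)}$ |
| $\mathrm{KL}(p\,\Vert\,\tilde p)$ | $\sum_a\log\frac1{q_a}\le\log\frac1{1-\epsilon}$ | $\max_{1\le k\le n}(1-\epsilon)^{1/k}(1+\frac\theta k)=1+\frac{\epsilon^2}8+O(\epsilon^3)$ |
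| Eysenbach–Levine | $\sum_a\frac1{q_a}\le n+\theta$ | $1$ |

All three operators have the same convex envelope, namely the operator of the last set. See Appendix A.5 for the derivation.

For comparison, consider standard RL on an $n$-ary tree with nearly equal terminal rewards and negligible rewards elsewhere. It follows one path and succeeds with worst-case probability $(1+\theta)^{-T}$, whereas the uniform policy secures at least $(1+\theta/n)^{-T}$. For small $\epsilon$, standard RL thus loses $e^{\Theta(\epsilon T)}$. On KL and total variation balls, the best regularizer reduces the exponent to $\Theta(\epsilon^2T)$, and no regularizer reduces it further.

**Stochastic transitions.** Let $L$ have one action that flips a fair coin, with a ball in $\mathrm{KL}(\tilde p\,\Vert\,p)$ of radius less than $\log2$. The probability of heads then ranges over an interval $[\kappa/2,1-\kappa/2]$. We have $B(1,1)=1$ and $B(1,0)=B(0,1)=\kappa/2$, so $\check B(1,1)\le\kappa$ and $\Lambda=1/\kappa$.

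Standard RL always has ratio at most $\kappa^{-T}$, because every history keeps at least a fraction $\kappa^T$ of its probability. Theorem 4.1 says that no method guarantees a ratio below $\kappa^{-(T-2)}$. For this KL ball, regularization improves the guarantee of standard RL by at most $\kappa^{-2}$, whatever the horizon.

### 4.4 Limitations of Analysis

Theorem 4.2 makes no claim of computational efficiency, since Eq. 3 is a convex constraint with one variable per history. It also uses the option to quit. At deployment, quitting can be replaced by any continuation without lowering the return. The lower bounds do not need quitting, because a regularizer may forbid it.

Theorem 4.1 is a worst-case statement. Its MDPs are large, and they use rare, large rewards to defeat arbitrary transforms. Narrower classes, such as fully deterministic MDPs with only terminal rewards, may allow better ratios. We do not treat state-dependent transforms, $H_\infty$ sets, or the policy-dependent version of Eysenbach and Levine's set.

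## 5 Numerical Illustration

The table below evaluates our formulas for the deterministic examples with two actions and $T=10^4$. The entries are bounds on worst-case ratios, not simulation results.

| Method and robust set | $\epsilon=0.01$ | $\epsilon=0.1$ |
|---|---|---|
| Standard RL, any of the three sets | $\ge10^{21}$ | $\ge10^{222}$ |
| Best regularizer, total variation | $\le190$ | between $10^{12}$ and $2\cdot10^{15}$ |
| Best regularizer, KL | $\le167$ | between $10^{6}$ and $2\cdot10^{9}$ |
| Best regularizer, Eysenbach–Levine | $\le147$ | $\le1523$ |

## 6 Discussion

We showed that regularized RL can attain the convex envelope of a robust RL problem up to a factor linear in the horizon, and that in the worst case it can attain no more. The approach of Eysenbach and Levine can therefore be strengthened from a bound on the objective to a guarantee of approximate optimality, although this requires giving up the logarithm. For KL and total variation balls, an exponential loss remains, and avoiding it requires going beyond Eq. 2, for example with a value-dependent regularizer. Whether an efficiently computable regularizer attains the optimal exponent remains open.

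## References

- Y. Ashlag, U. Koren, M. Mutti, E. Derman, P.-L. Bacon, S. Mannor. State entropy regularization for robust reinforcement learning. NeurIPS, 2025.
- J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976.
- R. Brekelmans et al. Your policy regularizer is secretly an adversary. TMLR, 2022.
- E. Derman, M. Geist, S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. NeurIPS, 2021.
- S. Dobzinski, S. Dughmi. On the power of randomization in algorithmic mechanism design. FOCS, 2009.
- R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. Algorithmica, 2001.
- B. Eysenbach, S. Levine. Maximum entropy RL (provably) solves some robust RL problems. ICLR, 2022.
- J. Grand-Clément, M. Petrik. On the convex formulations of robust Markov decision processes. arXiv:2209.10187, 2022.
- H. Husain, K. Ciosek, R. Tomioka. Regularized policies are reward robust. AISTATS, 2021.
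- G. Iyengar. Robust dynamic programming. Mathematics of Operations Research, 2005.
- N. Kumar, K. Levy, K. Wang, S. Mannor. An efficient solution to s-rectangular robust Markov decision processes. arXiv:2301.13642, 2023.
- A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. Operations Research, 2005.
- N. Nisan, A. Ronen. Algorithmic mechanism design. Games and Economic Behavior, 2001.
- P. Ortega, D. Lee. An adversarial interpretation of information-theoretic bounded rationality. AAAI, 2014.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. Journal of Mathematical Economics, 1987.
- W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. Mathematics of Operations Research, 2013.

## A Proofs

### A.1 Useful Lemmas

The first two lemmas concern a single local model. Note that $B$ is continuous, monotone and positively homogeneous, and that $B(v)>0$ for $v\ne0$.

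**Lemma A.1.** *If $m\ge0$ and $\check B(m)\le1$, then $m$ is a finite convex combination of vectors $v\ge0$ with $B(v)\le1$.*

*Proof.* The set $K=\{v\ge0:B(v)\le1\}$ is compact. If $m\notin\operatorname{conv}K$, some $w$ satisfies $\langle w,m\rangle>\max_{v\in K}\langle w,v\rangle$. Replacing $w$ by its positive part does not decrease the left side. It leaves the right side unchanged, because $K$ is closed under setting coordinates to zero. The right side is then positive, so we can rescale it to $1$. By homogeneity $w\in W$, which contradicts $\check B(m)\le1$. ∎

**Lemma A.2.** *Let $w\in W$, let $\pi$ be a distribution over actions, and let $u\ge0$ and $c\ge0$ satisfy $\sum_{s'}w_{a,s'}u_{a,s'}\ge\pi_ac$ for every $a$. Then $\sum_{a,s'}\pi_a\tilde p_{a,s'}u_{a,s'}\ge c$ for every $\tilde p\in\mathcal P$.*

*Proof.* Assume $c>0$. For each $a$ with $\pi_a>0$, the number $t_a=\sum_{s'}\tilde p_{a,s'}u_{a,s'}$ is positive. Set $v_{a,s'}=u_{a,s'}/t_a$ for these actions and $v_{a,s'}=0$ for the others. Eq. 1 gives $B(v)\le1$. Summing over the support of $\pi$ and applying Jensen's inequality,

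$$1\ge\langle w,v\rangle\ge c\sum_a\frac{\pi_a}{t_a}\ge\frac c{\sum_a\pi_at_a}.\qquad∎$$

The remaining lemmas concern regularized methods.

**Lemma A.3.** *If Eq. 2 returns occupancies $\rho$ and $\rho'$ for rewards $r$ and $r'$, then $\langle\rho-\rho',\varphi\circ r-\varphi\circ r'\rangle\ge0$.*

*Proof.* Add the two inequalities stating that each policy is at least as good as the other for its own objective. The regularizer cancels. ∎

**Lemma A.4.** *Let $Y>0$ be a finitely supported random variable with $\mathbb EY>1$. If $\varphi$ is not sublinear, then $\mathbb E\varphi(cY)>\varphi(c)$ for arbitrarily large $c$.*

*Proof.* Suppose that $\mathbb E\varphi(cY)\le\varphi(c)$ for all $c\ge c_0>0$. After adding a constant, assume $\varphi(c_0)\ge0$. Choose $\gamma\in(0,1)$ with $\mathbb EY^\gamma>1$, and let $I(x)=\int_{c_0}^x\varphi(c)c^{-\gamma-1}dc$ for $x>0$. For $x\ge c_0$, integrating the hypothesis and changing variables gives

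$$I(x)\ge\mathbb E\big[Y^\gamma\big(I(xY)-I(c_0Y)\big)\big].$$

Since $\varphi$ is nondecreasing, we have $I(xy)\ge I(x)+\varphi(x)x^{-\gamma}(1-y^{-\gamma})/\gamma$, both for $y\ge1$ and for $y<1$. Substituting,

$$\mathbb E\big[Y^\gamma I(c_0Y)\big]\ge(\mathbb EY^\gamma-1)\Big(I(x)+\frac{\varphi(x)}{\gamma x^\gamma}\Big).$$

The left side is a constant and $I(x)\ge0$. Hence $\varphi(x)=O(x^\gamma)$, so $\varphi$ is sublinear. ∎

**Lemma A.5.** *Consider a tree MDP with at most $T$ transitions, whose initial state has $n$ actions. Below action $j$ is a terminal state called prize $j$. An agent heading for it arrives with probability $p_j$ under the training dynamics and $q_j$ in the worst case. Suppose that numbers $x_1,\dots,x_n$ satisfy*

*(i) $q_1x_1\ge n(T+1)$ and $q_{j+1}x_{j+1}\ge nq_jx_j$;*

*(ii) $\Delta_j\triangleq p_j\big(\varphi(2x_j)-\varphi(x_j)\big)>0$, and $H_k\triangleq p_k\big(\varphi(2x_k)-\varphi(1)\big)\le\Delta_j/n$ whenever $k>j$.*

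*If the initial state is certain, then every regularizer has ratio at least $n/5$.*

*Proof.* Give reward $1$ to all states other than the prizes. Let $r$ pay $2x_i$ at every prize $i$. Let $r^j$ pay $2x_i$ for $i<j$, pay $x_j$ at prize $j$, and pay $1$ for $i>j$.

Write $p_iz_i$ and $p_iz_i^j$ for the occupancy of prize $i$ under $\pi_r$ and $\pi_{r^j}$. Each of the vectors $z$ and $z^j$ sums to at most $1$, so we can fix $j$ with $z_j\le1/n$. Lemma A.3 gives

$$\Delta_j(z_j-z_j^j)+\sum_{k>j}H_k(z_k-z_k^j)\ge0.$$

By (i), $x_k\ge1$ and so $H_k\ge0$. By (ii), it follows that $z_j^j\le z_j+1/n\le2/n$.

The subtrees are disjoint, so one adversary attains all the $q_i$. Using (i),

$$F(\pi_{r^j};r^j)\le(T+1)+\sum_{i<j}2z_i^jq_ix_i+\frac2nq_jx_j\le\frac5nq_jx_j.$$

Heading for prize $j$ shows that $V^*(r^j)\ge q_jx_j$. ∎

### A.2 Proof of Theorem 4.1

We prove part (c) first, so that we may assume in parts (a) and (b) that $\varphi$ is not sublinear.

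**Part (c).** Suppose that $\varphi(2x)>\varphi(x)$ for arbitrarily large $x$. Use one certain transition, in which action $j$ reaches prize $j$ with probability $p_j=q_j=2n^j/x_j$ and otherwise reaches another terminal state. Condition (i) of Lemma A.5 holds with $T=1$. Choose $x_1,x_2,\dots$ in order, with $x_j\ge2n^j$ and $\varphi(2x_j)>\varphi(x_j)$. By sublinearity, $H_k\to0$ as $x_k\to\infty$, so we can satisfy (ii). The ratio is at least $n/5$, and $n$ is arbitrary.

Otherwise, $\varphi$ is constant on $[x,\infty)$ for some $x\ge1$. Let $n$ actions lead surely to $n$ prizes. Give reward $nx$ to one prize, $x$ to the others, and $1$ to the initial state. The returned policy does not depend on which prize is the large one, and it collects some prize with probability at most $1/n$. Making that prize the large one gives return at most $3x$ and ratio at least $n/3$.

**Part (a).** Let $d=T-2$ and fix $\eta>0$.

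**Step 1: Bad tasks whose average is good.** Choose $m$ with $\check B(m)=1$ and $B(m)=\Lambda$. By Lemma A.1, $m$ is the mean of a finitely supported random vector $v$ with $B(v)\le1$. Replace $v$ by $(v+\eta\mathbf 1)/(1+\eta)$. Eq. 1 gives $B(v+\eta\mathbf 1)\le B(v)+\eta$, so the new vector satisfies

$$v>0,\qquad B(v)\le1,\qquad B(\mathbb Ev)\ge\Lambda/(1+\eta).$$

Build a tree of depth $d$ with local model $L$ at each internal node and a separate child for each edge. Draw an independent copy of $v$ at each internal node. For a leaf $\ell$, let $X_\ell$ be the product of the entries $v_e$ along the path to $\ell$.

At each node, Eq. 1 provides a $\tilde p$ with $\sum_{s'}\tilde p_{a,s'}v_{a,s'}\le1$ for all $a$. By backward induction, for every realization of $X$, this adversary holds every policy to an expected leaf value of at most $1$.

Now set $x^*_\ell=\mathbb EX_\ell/(1+\eta)$. By independence, $\mathbb EX_\ell$ is the product of the entries of $\mathbb Ev$ along the path. By homogeneity, the leaf values $x^*$ have optimal robust value

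$$\frac{B(\mathbb Ev)^d}{1+\eta}\ge\frac{\Lambda^d}{(1+\eta)^{d+1}}.\tag{4}$$

**Step 2: Neutralizing the transform.** Apply Lemma A.4 to $Y=X_\ell/x^*_\ell$ for each leaf. This gives scales $c_\ell\ge1$ and constants $\Delta>0$ and $D<\infty$ such that

$$g_\ell(X)\triangleq\varphi(c_\ell X_\ell)-\varphi(c_\ell x^*_\ell)\quad\text{satisfies}\quad\mathbb Eg_\ell(X)\ge\Delta,\quad|g_\ell(X)|\le D.$$

Make each leaf $\ell$ a certain state with one action. It leads to a terminal prize with probability $1/c_\ell$, and to another terminal state otherwise. To give the leaf the value $x$, we set the reward of its prize to $c_\ell x$.

The full MDP has a certain initial state whose $n$ actions lead to $n$ copies of this tree. It lies in $\mathcal M_T(L)$ and does not depend on $\Omega$. Every state other than a prize has reward $\eta/(T+1)$, so these states contribute at most $\eta$ to any return.

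**Step 3: Hiding the good task.** Fix $\Omega$. Give the copies independent leaf values $X^1,\dots,X^n$, each distributed as $X$. Let $y^j$ be the vector of prize occupancies in copy $j$ under the returned policy. An episode contains at most one prize, so $\sum_j\|y^j\|_1\le1$.

Next, replace $X^j$ by $x^*$ and leave the other copies unchanged. Let $\hat y^j$ be the new vector of prize occupancies in copy $j$. Only the prizes of this copy have changed, so Lemma A.3 gives

$$\langle\hat y^j,g(X^j)\rangle\le\langle y^j,g(X^j)\rangle\le D\|y^j\|_1.$$

The vector $\hat y^j$ is independent of $X^j$. Taking expectations and summing over $j$,

$$\Delta\sum_{j=1}^n\mathbb E\|\hat y^j\|_1\le D.\tag{5}$$

Hence there are an index $j$ and a realization of the other copies for which $\|\hat y^j\|_1\le D/(\Delta n)$.

**Step 4: Comparing returns.** For this reward function, let the adversary use the training dynamics in copy $j$ and the strategy of Step 1 in the other copies. The returned policy earns at most

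$$1+\eta+\frac D{\Delta n}\max_\ell c_\ell x^*_\ell.$$

The optimum is at least the quantity in Eq. 4. Taking $\eta$ small and then $n$ large proves (a).

For $k$ regularizers, we sum Eq. 5 over all of them before choosing $j$ and the realization. We likewise choose the prize in part (c) by its total probability over the $k$ policies. This costs a factor of $k$, which a larger $n$ absorbs.

**Part (b).** Choose an edge $e$ with $\tau\triangleq\min_{\tilde p}\tilde p_e/p_e<1$, and write $f=\varphi-\varphi(1)$. There are arbitrarily large $x$ with

$$f(2x)-f(x)>f(2x)/4.\tag{6}$$

Otherwise $f(2x)\le\frac43f(x)$ for all large $x$, and $\varphi$ would be sublinear.

Let $b=\lceil\log(4n^2)/\log(1/\tau)\rceil$. From a certain initial state, action $j$ leads either to a terminal state or to a chain of $(n-j)b$ copies of $L$ that ends in prize $j$. The copies are joined along $e$, and their other edges lead to terminal states. Choose the probability of entering the chain so that $p_j=p_e^{nb}(4n)^{-j}$.

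Then $q_j=p_j\tau^{(n-j)b}$, so $q_{j+1}/q_j=\tau^{-b}/(4n)\ge n$. Set every $x_j$ to the same large $x$ satisfying Eq. 6. Condition (i) of Lemma A.5 holds once $x$ is large enough. Condition (ii) holds because $H_k/\Delta_j\le4p_k/p_j\le1/n$ for $k>j$.

The MDP has at most $1+(n-1)b$ transitions, so we can take $n$ proportional to $T/\log T$. Every ratio is at least $1$, so decreasing $c_L$ covers small $T$. ∎

### A.3 Proof of Theorem 4.2

We first compare $V^*$ with a convex relaxation. We then bound the robust return of the best policy at each budget, and finally sum over budgets.

**Step 1: Passing to the convex envelope.** If a policy takes action $a$ with probability $\pi_a$ and stays after edge $e=(a,s')$ with probability $\sigma_e$, then $\rho(he)=\rho(h)\pi_ap_e\sigma_e$. Therefore $\Pi$ is the polytope of vectors $\rho\ge0$ with

$$\rho(s_1)\le1,\qquad\sum_a\max_{s'}\frac{\rho(h,a,s')}{p_{a,s'}}\le\rho(h)\quad\text{for every nonterminal }h.$$

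Against a fixed adversary, the return is $\sum_h\rho(h)r(h)\prod_{e\in h}\tilde p_e/p_e$. Thus $F$ depends on the policy only through $\rho$, is concave in $\rho$, and satisfies $F(\rho)\ge\kappa^T\langle\rho,r\rangle$. We omit the fixed argument $r$.

The set $\mathcal W$ is compact and convex, and it contains a strictly positive vector. We claim that $\mathcal W\subseteq\Pi$. Given $w\in W$, select one edge for each action, and let $v_e=1/p_e$ on these edges and $v_e=0$ elsewhere. Since $p\in\mathcal P$, we have $B(v)\le1$. Hence $\sum_a\max_{s'}w_{a,s'}/p_{a,s'}\le1$, which proves the claim.

For a function $\mu\ge0$ on histories, let $N(\mu)=\max_{w\in\mathcal W}\langle w,\mu\rangle$. The value $N(r)$ obeys the same backward recursion as $V^*(r)$, with $\check B$ in place of $B$. Since $B\le\Lambda\check B$, induction on the horizon gives

$$V^*(r)\le\Lambda^TN(r).\tag{7}$$

Define $J(\lambda)=\max_{\rho\in\Pi_\lambda}\langle\rho,r\rangle$. Since $\mathcal W\subseteq\Pi_1$, we have $J(1)\ge N(r)$.

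**Step 2: Splitting the reward.** Fix $\lambda\ge2$, a maximizer $\rho\in\Pi_\lambda$, and $w\in\mathcal W$ with $\rho\le\lambda w$. The program defining $J(\lambda)$ is convex in $(\rho,w)$. Its constraint $\rho\le\lambda w$ holds strictly at $\rho=0$ and a positive $w$. Strong duality therefore gives a multiplier $\mu\ge0$ with

$$J(\lambda)=\xi+\lambda N(\mu),\qquad\xi\triangleq\max_{\rho'\in\Pi}\langle\rho',r-\mu\rangle.$$

Since $\langle\rho,\mu\rangle\le\lambda N(\mu)$, the occupancy $\rho$ attains $\xi$. In other words, its policy $\pi$ solves the standard RL problem with the signed reward $r-\mu$. Weak duality gives $J(\lambda/2)\le\xi+\frac\lambda2N(\mu)$, so

$$\frac{J(\lambda/2)}{\lambda/2}-\frac{J(\lambda)}\lambda\le\frac\xi\lambda.\tag{8}$$

**Step 3: The robust return is at least $\xi/\lambda$.** Let $G(h)$ be the optimal value for the reward $r-\mu$ under the training dynamics, given that the agent stays at $h$:

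$$G(h)=r(h)-\mu(h)+C(h),\qquad C(h)=\max_a\sum_{s'}p_{a,s'}G(h,a,s')^+.$$

Here $x^+=\max(x,0)$, and $C=0$ at terminal histories. Note that $\xi=G(s_1)^+$.

The optimality of $\pi$ has two consequences at every $h$ with $\rho(h)>0$. Each action with $\pi_a>0$ attains the maximum in $C(h)$. After such an action, the agent stays with probability one wherever $G(he)>0$.

Fix an adversary. Let $U(h)$ be the expected return of $\pi$ from $h$ against this adversary, for the true reward $r$, given that the agent stays at $h$. We prove by backward induction that

$$\lambda w(h)U(h)\ge\rho(h)G(h)\qquad\text{whenever }\rho(h)>0.\tag{9}$$

At terminal histories, this follows from $\rho\le\lambda w$ and $\mu\ge0$.

At a nonterminal history with $\rho(h)>0$, we have $w(h)>0$, so we can write $w(he)=w(h)\omega_e$ with $\omega\in W_h$. Let $u_e=\sigma_eU(he)\ge0$. If $\pi_a>0$ and $G(he)>0$, then $\sigma_e=1$ and $\rho(he)=\rho(h)\pi_ap_e>0$. The induction hypothesis then gives

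$$\lambda w(h)\,\omega_eu_e\ge\rho(h)\,\pi_ap_e\,G(he)^+.$$

For all other edges, this inequality holds because its right side is zero. Summing over $s'$ gives, for every action $a$,

$$\sum_{s'}\omega_{a,s'}u_{a,s'}\ge\pi_ac,\qquad c\triangleq\frac{\rho(h)C(h)}{\lambda w(h)}.$$

Lemma A.2 now yields $U(h)\ge r(h)+c$. Therefore

$$\lambda w(h)U(h)\ge\rho(h)\big(r(h)+C(h)\big)\ge\rho(h)G(h),$$

which proves Eq. 9.

If $\xi>0$, then $\rho(s_1)=w(s_1)=1$, so $U(s_1)\ge\xi/\lambda$. The adversary was arbitrary, so $F(\rho)\ge\xi/\lambda$. This also holds trivially if $\xi=0$.

**Step 4: Summing over budgets.** A maximizer of $\langle\rho,r\rangle$ over the set in Eq. 3 has the form

$$\bar\rho=\frac{\rho_1+\dots+\rho_M+\rho_\infty}{M+1},$$

where $\rho_k$ is a maximizer over $\Pi_{2^k}$ and $\rho_\infty$ is a maximizer over $\Pi$. By Eq. 8 and Step 3,

$$F(\rho_k)\ge\frac{J(2^{k-1})}{2^{k-1}}-\frac{J(2^k)}{2^k}.$$

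By the choice of $M$, we also have $F(\rho_\infty)\ge\kappa^T\langle\rho_\infty,r\rangle\ge J(2^M)/2^M$. These bounds telescope, and concavity gives

$$(M+1)F(\bar\rho)\ge J(1)\ge N(r).$$

Eq. 7 and the inequality $M+1\le2+T\log_2(1/\kappa)$ complete the proof. ∎

### A.4 Proofs of Corollaries 4.3 and 4.4

At a certain state, $B$ is a maximum of linear functions, so its gap is $1$. Theorem 4.2 therefore applies throughout $\mathcal M_T(L)$. If $\{v\ge0:B(v)\le1\}$ is convex, and in particular if $B$ is convex, then Lemma A.1 gives $\Lambda=1$. Together with Theorem 4.1, these facts prove Corollary 4.3.

For a deterministic local model, $B(v)\le1$ if and only if $v\le1/q$ coordinatewise for some $q\in\mathcal P$. Under the hypothesis of Corollary 4.4, a vector $q\in(0,1]^n$ therefore lies in $\mathcal P$ if and only if $B(1/q)\le1$. If $\Lambda=1$, this says that $\sum_aw_a/q_a\le1$ for all $w\in W$.

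Conversely, if $\mathcal P$ is an intersection of such sets, then $\{1/q:q\in\mathcal P\}$ is convex. Its downward closure $\{v\ge0:B(v)\le1\}$ is then convex, so $\Lambda=1$. ∎

### A.5 Worked Example of Deterministic Transitions

For the Eysenbach–Levine set, the vectors $1/q$ form the simplex

$$S=\Big\{v\ge\mathbf 1:\sum_a(v_a-1)\le\theta\Big\}.$$

This set is convex, so $\Lambda=1$.

The inequalities $\prod_aq_a\ge1-\sum_a(1-q_a)$ and $\prod_a(1/q_a)\ge1+\sum_a(1/q_a-1)$ show that the total variation ball lies in the KL ball, which lies in the Eysenbach–Levine set. All three contain the reciprocals of the vertices of $S$. Hence, in each case, the convex hull of $\{v\ge0:B(v)\le1\}$ is the downward closure of $S$. The three operators thus have the same envelope, and $\Lambda=\max_{v\in S}B(v)$.

Fix $v\in S$ and let $t=B(v)$. For the total variation ball, Eq. 1 gives $\sum_a(1-t/v_a)^+=\epsilon$. Suppose that $k$ coordinates of $v$ exceed $t$. Then $t$ is $1-\epsilon/k$ times their harmonic mean. Their arithmetic mean is at most $1+\theta/k$, so

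$$t\le\Big(1-\frac\epsilon k\Big)\Big(1+\frac\theta k\Big)=1+\epsilon\theta\,\frac{k-1}{k^2}.$$

Equality holds when $k$ coordinates equal $1+\theta/k$ and the others equal $1$. The maximum is at $k=2$.

For the KL ball, Eq. 1 gives $\sum_a(\log(v_a/t))^+=\log\frac1{1-\epsilon}$. So $t$ is $(1-\epsilon)^{1/k}$ times the geometric mean of the $k$ coordinates that exceed it. Hence $t\le(1-\epsilon)^{1/k}(1+\theta/k)$, with equality at the same vectors. The logarithm of this bound is $\frac{k-1}{2k^2}\theta^2+O(\theta^3)$ uniformly in $k$, which gives $\Lambda=1+\epsilon^2/8+O(\epsilon^3)$.
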